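# An Elementary Proof of Bootstrap Consistency for a Linearity Test in Semiparametric Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lombardía and Sperlich test a generalized linear mixed model against a partially linear alternative, and state that a bootstrap approximates the null distribution of their statistics. We give a self-contained, elementary proof of a corrected form of this theorem. It covers both statistics, general links and likelihoods, and their whole bandwidth range, with the random effects either held at their values or integrated out. We assume bounded cluster sizes, smoothness, moment and identification conditions, and a kernel that keeps its order at the boundary. We also require that the variance estimates be root-$n$ consistent, that the bias correction be on target, and that the resampling reproduce two moments of the scores. Examples show that the first and last of these requirements cannot be omitted, so the theorem is false in its printed generality.

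*Keywords and Phrases:* bootstrap, mixed effects models, profile likelihood, specification test, Lindeberg method.

## 1 Introduction

Predictions from a mixed model, for instance for small areas, depend on a correctly specified regression function. One way to check the specification is to measure the distance between a kernel fit and a smoothed parametric fit. Härdle and Mammen (1993) did this for nonparametric regression, and Härdle, Mammen and Müller (1998) for generalized partially linear models. Lombardía and Sperlich (LS below) added a random intercept:

$$E[Y_{dj}\mid u_d,T_{dj},X_{dj}]=g\{m(T_{dj})+X_{dj}^\top\beta+u_d\},\qquad d\le D,\ j\le n_d. \tag{1}$$

They test $H_0: m(t)=c+t^\top\gamma$, and their Theorem 1 asserts that bootstrap critical values are consistent. We refer throughout to their working paper and have not compared it with the 2008 journal version.

The proof in LS is an outline. It refers to the proof of Theorem 2 of Härdle, Mammen and Müller (1998), which is the closest earlier work, and to the empirical process analysis of Mammen and van de Geer (1997). It also uses four corollaries drawn from the former paper, Severini and Wong (1992), and Rodríguez-Póo, Sperlich and Vieu (2003). That route establishes a normal limit with explicit constants and then repeats the analysis conditionally on the sample. We know of no other proof.

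Three observations replace this chain of results.

1. The parameter that generates the bootstrap data is just one more root-$n$ plug-in estimate. A single unconditional expansion therefore serves for both samples.
2. The bandwidth condition of LS gives $\kappa^4/n\to0$, where $1/\kappa$ is the order of the volume of a kernel window. This leaves enough room to bound the kernel by its maximum and simply count terms.
3. The leading term is the squared norm of a sum of independent vectors, so Lindeberg's replacement applies directly. The limiting constants need not be evaluated, and no limit theorem for quadratic forms, such as that of de Jong (1987), is needed.

The individual tools are classical. The replacement method is due to Lindeberg (1922); see Rotar' (1979) for polynomials. Lemma 1 uses truncation as in Mack and Silverman (1982), and Lemma 2 is the usual moment count for degenerate V-statistics (Serfling, 1980). Lemma 4 uses the orthogonality behind Severini and Wong (1992). Recovering a conditional law from two replicates is an idea of Hoeffding (1952); see Bücher and Kojadinovic (2019). Takeishi (2026) also starts from an unconditional bootstrap limit, for a different test.

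We do not prove the printed statement word for word, because Section 4.2 gives counterexamples to it. We add the three conditions [C.1]–[C.3] of Section 3 and verify them in the main cases. Our regularity conditions follow those of LS but are stronger in places. In particular, we assume bounded cluster sizes and a boundary-corrected kernel.

Section 2 treats the estimators and Section 3 proves the theorem. Section 4 contains special cases and counterexamples. The regularity conditions [R.1]–[R.4] are listed in Section 5 and compared there with those of LS.

## 2 Estimation in the Semiparametric Model

Write $i=(d,j)$ and $n=\sum_d n_d$, and let $\mathbb P_n$ denote the average over $i$. The covariates $(T_i,X_i)$ are i.i.d. and generate the $\sigma$-field $\mathcal C$. The variable $T_i$ has density $p$ on $\mathcal T\subset\mathbb R^q$. The $u_d$ are i.i.d. $N(0,\sigma_u^2)$ and independent of $\mathcal C$. Given $\mathcal C$ and the $u_d$, the $Y_i$ are independent, with a law determined by $(T_i,X_i,u_d)$, mean (1) and variance $\sigma_e^2$. Put $\theta=(\sigma_u^2,\sigma_e^2)$.

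We assume $H_0$ and [R.1]–[R.4] throughout. A subscript $0$ marks true values, and $C$ is a constant that may change from line to line.

Let $l_i(m,\delta)$ be the log likelihood or quasi-likelihood of unit $i$, a fixed function of $(Y_i,T_i,X_i,u_d)$. Here $\delta$ consists of $\beta$ and the variance parameters on which $l_i$ depends. LS mention two choices, and both are allowed.

* The *conditional* likelihood holds $u_d$ at its value. The assumptions and limit formulas of LS are written for this choice. Their additional term for the density of $u_d$ separates off and only yields $\hat\sigma_u^2=D^{-1}\sum_d u_d^2$.
* The *integrated* likelihood averages the density of $Y_i$ over $u_d$.

**Procedure A.** Let $\check m_\delta(t)$ maximize $\mathbb P_nK_h(t,T_i)\,l_i(m,\delta)$ over $m\in\mathcal M$. Let $\hat\delta$ maximize $\mathbb P_nl_i(\check m_\delta(T_i),\delta)$ over $\delta\in\Theta$, and put $\hat m=\check m_{\hat\delta}$.

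The null fit $(\tilde c,\tilde\gamma,\tilde\delta)$ maximizes $\mathbb P_nl_i(c+T_i^\top\gamma,\delta)$ over $\delta\in\Theta$ and the affine maps from $\mathcal T$ to $\mathcal M$.

The bandwidths are of exact order $h=n^{-\alpha}$, and $\kappa=h^{-q}$. In [R.4], $a$ is the order of the kernel and $\xi\ge10$ is a moment index. That condition gives $q\alpha<\frac14-\frac{9}{4(\xi+6)}<\frac14-\frac1\xi$. Hence, for some $\epsilon>0$,

$$h^a=o(n^{-1/4}),\qquad \kappa\, n^{1/\xi}=O(n^{1/4-\epsilon}). \tag{2}$$

To treat both samples at once, put $\vartheta=(c,\gamma,\delta,\theta)$ and let the data $(u_d(\tau),Y_i(\tau))$ depend on a parameter $\tau$ in a small closed ball around $\vartheta_0$. The data of cluster $d$ are functions of $\tau$ and of *cluster variables*, namely its covariates and its noise, which are independent across clusters. All procedures are applied to the data at a random value $\hat\tau$ about which we assume only

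$$\hat\tau-\vartheta_0=O_p(n^{-1/2}). \tag{3}$$

The observed sample does not depend on $\tau$. For a bootstrap sample, $\tau$ will be the generating parameter. When $\tau$ is not displayed inside an expectation, it equals $\vartheta_0$.

### 2.1 Two bounds for kernel averages

Call a criterion $\chi_i(m,z)$ *regular* if it satisfies [R.2], which provides an envelope $M_d$ for it and its derivatives. One example is $l_i$, with $z=(\delta,\tau)$. Define

$$\hat L(t,m,z)=\mathbb P_nK_h(t,T_i)\chi_i(m,z),\qquad L(t,m,z)=p(t)\,\mathbb P_nE[\chi_i(m,z)\mid T_i=t].$$

Subscripts on $L$ and $\hat L$ denote partial derivatives.

**Lemma 1.** *For a regular criterion, $\hat L-L$ and its derivatives in $(m,z)$ up to order three are $o_p(n^{-1/4})$, uniformly in $(t,m,z)$.*

*Proof.* The argument is the same for each derivative. The bias is $O(h^a)$ by [R.2] and [R.4]. Delete the clusters with $M_d>\Lambda=n^{1/\xi}\log n$. With probability tending to one nothing is deleted, and the mean changes by $O(\Lambda^{1-\xi})=o(n^{-1/4})$.

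What remains is a sum of at most $n$ independent terms bounded by $C\kappa\Lambda/n$. By Hoeffding's (1963) inequality, it deviates from its mean by more than $\kappa\Lambda n^{-1/2}\log n$ with probability at most $2\exp(-\log^2n/C)$. This threshold is $o(n^{-1/4})$ by (2). The truncated sum has Lipschitz constant at most $C\kappa\Lambda/h$, so a union bound over a grid of polynomial size completes the proof. □

A *centred kernel average* is a function

$$S=\frac1n\sum_d s_d,\qquad s_d(t)=\sum_{i\in d}\big\{K_h(t,T_i)\phi_i(t)-E[K_h(t,T_i)\phi_i(t)]\big\},$$

where $\phi_i(t)$ is a function of $t$ and the cluster variables with $|\phi_i(t)|\le CM_d$. By [R.4],

$$|s_d|\le C\kappa M_d,\qquad \int|s_d|\le CM_d,\qquad \int s_d^2\le C\kappa M_d^2. \tag{4}$$

**Lemma 2.** *Let $\zeta_i$ be functions of the cluster variables with $|\zeta_i|\le CM_d^2$, and put $\bar\zeta(t)=p(t)\,\mathbb P_nE[\zeta_i\mid T_i=t]$. Then*

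$$\mathbb P_n\zeta_iS(T_i)=O_p(n^{-1/2}),\qquad \sum_i\zeta_iS(T_i)^2=n\int S^2\bar\zeta+o_p(1)=O_p(\kappa).$$

*Proof.* For a function $f$, let $\nu_d(f)=\sum_{i\in d}\{\zeta_if(T_i)-\int f(t)p(t)E[\zeta_i\mid T_i=t]\,dt\}$. For $k=1,2$,

$$\mathbb P_n\zeta_iS(T_i)^k-\int S^k\bar\zeta=n^{-k-1}\sum_{d_0,\dots,d_k}\nu_{d_0}(s_{d_1}\cdots s_{d_k}).$$

Each summand has second moment at most $C\kappa^{2k}$, by (4) and $EM_d^8\le C$. The product of two summands has mean zero if some cluster occurs exactly once among its $2k+2$ indices, as one sees by conditioning on all other clusters. At most $Cn^{k+1}$ products remain.

The difference is therefore $O_p(\kappa^kn^{-(k+1)/2})$, which is $o_p(n^{-k/2})$ by (2). Finally, $\bar\zeta$ is bounded, so (4) and independence give $E(\int S\bar\zeta)^2\le C/n$ and $E\int S^2\le C\kappa/n$. □

### 2.2 Expansion of the estimators

**Lemma 3.** *Let $\chi_i$ be regular. Suppose that, for all $i$ and $t$, the function $m\mapsto E[\chi_i(m,z_0)\mid T_i=t]$ has its only maximum at $m_0(t)$, with second derivative at most $-1/C$ there. Let $\hat z\to z_0$ in probability, put $\eta=n^{-1/2}+|\hat z-z_0|$, and let $\bar m(t)$ maximize $\hat L(t,\cdot,\hat z)$. Then, uniformly in $t$, we have $\bar m-m_0=o_p(n^{-1/4})+O_p(\eta)$ and*

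$$\bar m(t)-m_0(t)=J(t)^{-1}\{\hat L_m+L_{mz}^\top(\hat z-z_0)\}+o_p(\eta), \tag{5}$$

*where $J=-L_{mm}$ and all derivatives are evaluated at $(t,m_0(t),z_0)$.*

*Proof.* The conditional means are continuous on a compact set and take finitely many forms. Thus the maximum of $L(t,\cdot,z_0)$ is well separated, uniformly in $t$ and $n$. By Lemma 1, $\bar m\to m_0$ uniformly, so $\hat L_m(t,\bar m(t),\hat z)=0$ with probability tending to one. The mean value theorem gives

$$0=\hat L_m-(J+r_1)(\bar m-m_0)+(L_{mz}+r_2)^\top(\hat z-z_0).$$

Here $r_1,r_2=O(|\bar m-m_0|+\eta)+o_p(n^{-1/4})$ by Lemma 1. Since $L_m=0$, we also have $\hat L_m=o_p(n^{-1/4})$. This proves the rate. The terms containing $r_1$ and $r_2$ are then $o_p(n^{-1/2})+O_p(\eta^2)=o_p(\eta)$. □

**Lemma 4.** *Under (3), the errors of $\hat\delta$ and of $(\tilde c,\tilde\gamma,\tilde\delta)$ are $O_p(n^{-1/2})$.*

*Proof.* By Lemma 1, [R.3] and compactness, $\check m_\delta(t)$ converges uniformly in $(t,\delta)$ to the continuous function $m_\delta(t)$ of [R.3]. Chebyshev's inequality and equicontinuity show that the profile criterion converges uniformly to $El_i(m_\delta(T_i),\delta)$. Hence $\hat\delta$ is consistent, and Lemma 3 applies to $\hat m$ with $\hat z=(\hat\delta,\hat\tau)$.

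With probability tending to one, $\hat L_{mm}<0$ in a fixed neighbourhood of the true values. The implicit function theorem then shows that $\check m_\delta(t)$ is differentiable at $\hat\delta$, with gradient

$$\hat\lambda(t)=-(\hat L_{m\delta}/\hat L_{mm})(t,\hat m(t),\hat z).$$

Its population counterpart is $\lambda(t)=-(L_{m\delta}/L_{mm})(t,m_0(t),z_0)$.

Call a random function $r$ on $\mathcal T$ *small* if, uniformly,

$$r=o_p(n^{-1/4})+O_p(\eta)\quad\text{and}\quad r=S+\mu_0+\mu_1^\top(\hat z-z_0)+o_p(\eta),$$

with $S$ a centred kernel average and $\mu_0,\mu_1$ bounded and nonrandom. If $r$ is small, $|\zeta_i|\le CM_d$ and $E[\zeta_i\mid T_i]=0$, then Lemma 2 and Chebyshev's inequality give

$$\mathbb P_n\zeta_i\,r(T_i)=O_p(n^{-1/2})+o_p(\eta). \tag{6}$$

Linear combinations of small functions with bounded nonrandom coefficient functions are small, and the product of two small functions is $o_p(\eta)$. By Lemma 3, $\hat m-m_0$ is small. For $F=L_{mm}$ or $F=L_{m\delta}$, Lemma 1 and Taylor's formula give

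$$\hat F(t,\hat m(t),\hat z)-F=(\hat F-F)+F_m(\hat m-m_0)+F_z(\hat z-z_0)+o_p(\eta),$$

where omitted arguments are $(t,m_0(t),z_0)$. So these differences are small, and linearizing the ratio shows that $\hat\lambda-\lambda$ is small.

Now expand the first-order condition $\mathbb P_n\{\partial_\delta l_i+\hat\lambda(T_i)\partial_ml_i\}(\hat m(T_i),\hat z)=0$ at the true values. Using (3) and the matrix $I$ of [R.3], we obtain

$$\begin{aligned}\{I+o_p(1)\}(\hat\delta-\delta_0)={}&\mathbb P_n\{\partial_\delta l_i+\lambda(T_i)\partial_ml_i\}+\mathbb P_n\,\partial_ml_i\,(\hat\lambda-\lambda)(T_i)\\&+\mathbb P_n\{\partial_m\partial_\delta l_i+\lambda(T_i)\partial_m^2l_i\}(\hat m-m_0)(T_i)+O_p(n^{-1/2})+o_p(\eta).\end{aligned}$$

The first average has mean zero, because the true values are an interior maximum of the expected criterion. It is therefore $O_p(n^{-1/2})$. The other two averages have the form (6), the last by the definition of $\lambda$. Thus $\hat\delta-\delta_0=O_p(n^{-1/2})+o_p(|\hat\delta-\delta_0|)$, as required.

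For the null fit, [R.3] shows that $El_i(c+T_i^\top\gamma,\delta)$ is maximized only at the true values, so the fit is consistent. In a direction $(f,y)$, with $f$ affine and $y$ a direction for $\delta$, the negative Hessian of this function at the truth is

$$E\big[-\partial_m^2l_i\,\{f(T_i)-\lambda(T_i)^\top y\}^2\big]+y^\top Iy.$$

This is positive unless $(f,y)=0$. The sample score at the truth is $O_p(n^{-1/2})$ by Chebyshev's inequality and (3). A Taylor expansion gives the rate. □

## 3 Testing the Parametric Model

Let $\hat\theta$ estimate $\theta$, and put $\tilde\vartheta=(\tilde c,\tilde\gamma,\tilde\delta,\hat\theta)$. Let $\tilde u_d(\vartheta)$ be either $u_d$ itself or a predictor computed from cluster $d$.

**Procedure B.** Define $\tilde l_i(m,\vartheta)$ by replacing, in $l_i(m,\delta)$, the effect $u_d$ by $\tilde u_d(\vartheta)$ and the response by $g\{c+T_i^\top\gamma+X_i^\top\beta+\tilde u_d(\vartheta)\}$. Let $\tilde m(t)$ maximize $\mathbb P_nK_h(t,T_i)\tilde l_i(m,\tilde\vartheta)$ over $\mathcal M$.

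With $\Delta_i=\hat m(T_i)-\tilde m(T_i)+X_i^\top(\hat\beta-\tilde\beta)$, the statistics of LS are

$$R_1=\sum_i\pi(T_i)\Delta_i^2,\qquad R_{1w}=\sum_i\{\partial_ml_i(\hat m(T_i),\hat\delta)\}^2\pi(T_i)\Delta_i^2.$$

We write $R$ for either one. Let $J$ and $\tilde J$ be the functions of Lemma 3 for $l_i$ and $\tilde l_i$, the latter with $z=(\vartheta,\tau)$. At $\tau=\vartheta_0$, put

$$\varepsilon_i(t)=\frac{\partial_ml_i(m_0(t),\delta_0)}{J(t)}-\frac{\partial_m\tilde l_i(m_0(t),\vartheta_0)}{\tilde J(t)},\qquad B(t)=\mathbb P_nE[K_h(t,T_i)\varepsilon_i(t)].$$

Thus $B$ is the smoothing bias that Procedure B fails to remove. We need two conditions.

**[C.1]** All estimates of $\theta$ that are used have error $O_p(n^{-1/2})$. For estimates recomputed from a bootstrap sample, this refers to the joint law of data and multipliers.

**[C.2]** Procedure B is on target: $\tilde l_i$ satisfies the maximum condition of Lemma 3, $E[\partial_m\tilde l_i(m_0(T_i),\vartheta_0)\mid\mathcal C]=0$, and $\sup|B|=o(\sqrt{\kappa/n})$. It does not cancel the noise: $E[\varepsilon_i(T_i)^2\mid T_i]\ge1/C$.

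By Lemma 4, [C.1] is automatic for variances taken from $\hat\delta$ or $\tilde\delta$. Section 4.1 verifies [C.2], with $B=0$, in the main cases.

From now on $S$ is the centred kernel average with $\phi_i=\varepsilon_i$. Put $\zeta_i=\pi(T_i)$ for $R_1$, and $\zeta_i=\pi(T_i)\{\partial_ml_i(m_0(T_i),\delta_0)\}^2$ for $R_{1w}$. Let $\|\cdot\|$ be the norm of $\mathbb H=L^2(\bar\zeta(t)\,dt)$.

**Proposition 1.** *Under (3), [C.1] and [C.2], $R=n\|S\|^2+n\|B\|^2+o_p(\sqrt\kappa)$.*

*Proof.* Apply (5) to $\hat m$ and $\tilde m$ and subtract. Lemma 4 and [C.1] give, uniformly in $i$,

$$\Delta_i=S(T_i)+B(T_i)+V_i^\top\hat y+o_p(n^{-1/2}).$$

Here $\hat y=O_p(n^{-1/2})$ stacks the parameter errors, and $V_i$ is a bounded function of $(T_i,X_i)$. Expand $\sum\zeta_i\Delta_i^2$ and consider the terms in turn.

* By Lemma 2, $\sum\zeta_iS(T_i)^2=n\|S\|^2+o_p(1)=O_p(\kappa)$.
* By Chebyshev's inequality, $\sum\zeta_iB(T_i)^2=n\|B\|^2+O_p(\sqrt n\sup B^2)=n\|B\|^2+o_p(1)$. Also $n\|B\|^2=o(\kappa)$.
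* The square of $V_i^\top\hat y$ contributes $O_p(1)$. So does its product with $S$, by Lemma 2 with weights $\zeta_iV_i$.
* The products of $B$ with $S$ and with $V_i^\top\hat y$ contribute $O_p(\sqrt n\sup|B|)=o_p(\sqrt\kappa)$. For the first, use Lemma 2 with weights $\zeta_iB(T_i)/\sup|B|$.
* The weighted sum of squares of the remainder is $o_p(1)$. By Cauchy–Schwarz, its cross terms are $o_p(\sqrt\kappa)$.

This proves the claim for $R_1$. The same calculation with weights $M_d^2$ gives $\sum M_d^2\Delta_i^2=O_p(\kappa)$. The estimated weights in $R_{1w}$ differ from $\zeta_i$ by $M_d^2\,o_p(n^{-1/4})$ uniformly. Replacing them by $\zeta_i$ therefore costs $o_p(\kappa n^{-1/4})=o_p(1)$. □

Let $\Sigma$ be the covariance operator of $\sqrt nS$ in $\mathbb H$, and define

$$b=\operatorname{tr}\Sigma+n\|B\|^2,\qquad v^2=2\operatorname{tr}\Sigma^2. \tag{7}$$

Let $S'$ be a copy of $S$ with the same covariates and conditionally independent noise.

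**Proposition 2.** *Under [C.2], $b\asymp v^2\asymp\kappa$ and*

$$v^{-1}\big(n\|S\|^2-\operatorname{tr}\Sigma,\ n\|S'\|^2-\operatorname{tr}\Sigma\big)\xrightarrow{d}N(0,I_2).$$

*Proof. Step 1: the covariance.* By [R.2], $|\varepsilon_i(t)-\varepsilon_i(T_i)|\le ChM_d$ whenever $K_h(t,T_i)\ne0$. In the kernel $\Sigma(t,t')=n^{-1}\sum_dE[s_d(t)s_d(t')]$, the centring terms and the pairs of distinct units contribute $O(1)$, since the $T_i$ are independent. Hence

$$|\Sigma(t,t')|\le C+C\kappa\,1\{|t-t'|\le Ch\},$$

$$\Sigma(t,t')=\int K_h(t,y)K_h(t',y)\,\omega(y)\,dy+O(1+h\kappa),$$

where $\omega(y)=p(y)\,\mathbb P_nE[\varepsilon_i(T_i)^2\mid T_i=y]\in[1/C,C]$. The first bound shows that the row integrals of $|\Sigma|$ are bounded. So $\|\Sigma\|_{\rm op}\le C$, and $\operatorname{tr}\Sigma^2\le C\operatorname{tr}\Sigma\le C\kappa$.

Since $\int K_h(t,y)\,dy\to1$, Cauchy–Schwarz gives $\int K_h(t,y)^2dy\ge\kappa/C$. The Lipschitz bound on $K_h$ then gives $\Sigma(t,t')\ge\kappa/C$ for $|t-t'|\le h/C$ and large $n$. As $\bar\zeta\ge1/C$ on a ball, $\operatorname{tr}\Sigma^2\ge\kappa^2h^q/C=\kappa/C$. Thus $b\asymp v^2\asymp\kappa$.

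The cross-covariance $\Sigma_0$ of $\sqrt nS$ and $\sqrt nS'$ is the covariance of $\sqrt nE[S\mid\mathcal C]$, so $0\le\Sigma_0\le\Sigma$. We have $E[\varepsilon_i(T_i)\mid\mathcal C]=0$, and hence $|E[\varepsilon_i(t)\mid\mathcal C]|\le Ch$ on the support of the kernel. Therefore

$$\operatorname{tr}\Sigma_0^2\le C\operatorname{tr}\Sigma_0\le Ch^2\kappa=o(v^2). \tag{8}$$

*Step 2: Gaussian replacement.* Fix real $\omega_1,\omega_2$. On $\mathbb H^2$ define

$$Q(x)=\omega_1\|x_1\|^2+\omega_2\|x_2\|^2,\qquad \Psi(x)=e^{\mathrm iQ(x)/v}.$$

The third derivative of $\Psi$ has norm at most $C(1+\|x\|^3/v^3)$. The vectors $\Xi_d=(s_d,s_d')/\sqrt n$ are independent and centred. By (4), $E\|\Xi_d\|^k\le C(\kappa/n)^{k/2}$ for $k\le6$. Independent centred Gaussian vectors $\Gamma_d$ with the same covariances obey the same bounds.

Replace the $\Xi_d$ by the $\Gamma_d$ one at a time. At each step, the sum $W$ of the other terms is independent of the two being exchanged. Expanding its fourth moment gives $E\|W\|^4\le C\kappa^2\le Cv^4$. In the Taylor expansion of $\Psi$ at $W$, the expected terms of order at most two agree. The expected remainders are $O((\kappa/n)^{3/2})$. Consequently

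$$\Big|E\Psi\Big(\sum_d\Xi_d\Big)-E\Psi\Big(\sum_d\Gamma_d\Big)\Big|\le C\sqrt{\kappa^3/n}\to0.$$

*Step 3: the Gaussian case.* By diagonalization, $Q(\sum\Gamma_d)$ has the law of $\sum_k\rho_kN_k^2$ with independent standard normal $N_k$. Here $|\rho_k|\le C$ by Step 1, and

$$\sum\rho_k=(\omega_1+\omega_2)\operatorname{tr}\Sigma,\qquad \sum\rho_k^2=(\omega_1^2+\omega_2^2)\frac{v^2}2+2\omega_1\omega_2\operatorname{tr}\Sigma_0^2.$$

Using (8),

$$E\Psi\Big(\sum\Gamma_d\Big)=\prod_k\Big(1-\frac{2\mathrm i\rho_k}{v}\Big)^{-1/2}=\exp\Big\{\mathrm i(\omega_1+\omega_2)\frac{\operatorname{tr}\Sigma}{v}-\frac{\omega_1^2+\omega_2^2}{2}+o(1)\Big\}.$$

Lévy's continuity theorem completes the proof. □

**Procedure C.** Independently of the data, draw independent multipliers $w_{1d}$ from one law and $w_{2i}$ from another. Both laws have mean zero, variance one and subexponential tails. For $\tau=(c,\gamma,\delta,\theta)$ put

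$$u_d(\tau)=\sigma_uw_{1d},\qquad Y_i(\tau)=g(c+T_i^\top\gamma+X_i^\top\beta+\sigma_uw_{1d})+\sigma_ew_{2i}.$$

Compute $R^*$ from these data at $\hat\tau=\tilde\vartheta$. (The display in LS omits the intercept of the null fit, which we restore.)

**[C.3]** Given $\mathcal C$, the scores $\partial_ml_i(m,\delta_0)$ and $\partial_m\tilde l_i(m,\vartheta_0)$, indexed by $i$ and $m$, have the same means and joint covariances for the bootstrap data at $\tau=\vartheta_0$ as for the observed data.

Let $F_R$ be the law of $R$, let $F^*_{R^*}$ be the law of $R^*$ given the sample, and let $d_K$ be the Kolmogorov distance. Let $b,v$ and $b^*,v^*$ be the constants (7) for the observed and the bootstrap data.

**Theorem 1.** *Assume $H_0$, and let [R.1]–[R.4], [C.1] and [C.2] hold for the observed and the bootstrap data. Then, for $R=R_1$ and $R=R_{1w}$,*

$$d_K\big(F_R,N(b,v^2)\big)\to0,\qquad d_K\big(F^*_{R^*},N(b^*,v^{*2})\big)\xrightarrow{P}0. \tag{9}$$

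*If [C.3] also holds, then*

$$d_K(F^*_{R^*},F_R)\xrightarrow{P}0.$$

*Proof.* Propositions 1 and 2 for the observed data give the first limit in (9).

By Lemma 4 and [C.1], $\hat\tau=\tilde\vartheta$ satisfies (3). Take two replicates $R^*$ and $R^{*\prime}$ with independent multipliers. Proposition 1 applies to each. Their leading terms depend only on the covariates and the respective multipliers. So, by Proposition 2, the two standardized replicates converge jointly to $N(0,I_2)$.

Put $G(x)=P\{R^*\le b^*+v^*x\mid\text{sample}\}$. The replicates are independent given the sample, so

$$EG(x)\to\Phi(x),\qquad EG(x)^2=P\{R^*\le b^*+v^*x,\ R^{*\prime}\le b^*+v^*x\}\to\Phi(x)^2.$$

Thus $G(x)\to\Phi(x)$ in probability. Monotonicity makes the convergence uniform, which gives the second limit.

Finally, $J$, $\tilde J$, $B$, $\bar\zeta$ and $\Sigma$ are determined by the moments in [C.3]. Under that condition $b^*=b$ and $v^*=v$, and the triangle inequality finishes the proof. □

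## 4 Special Cases and Limits of the Result

### 4.1 Verification of the three conditions

Write $e_i=Y_i-E[Y_i\mid\mathcal C,u_d]$. We continue to assume [R.1]–[R.4].

**(a) Conditional quasi-likelihood, general link.** For constant variance, the quasi-likelihood is

$$l_i=-\tfrac12\log\sigma_e^2-\{Y_i-g(m+X_i^\top\beta+u_d)\}^2/(2\sigma_e^2).$$

Take $\tilde u_d=u_d$, a normal $w_1$, any $w_2$, and the variance estimates of Section 2. These estimates satisfy [C.1]. At the true parameters,

$$\partial_ml_i-\partial_m\tilde l_i=e_i\,g'(m+X_i^\top\beta_0+u_d)/\sigma_e^2,$$

and $\partial_m\tilde l_i$ vanishes at $m=m_0(T_i)$. Hence the two expected criteria differ by a constant, $J=\tilde J$ and $B=0$. So [C.2] follows from [R.3]. The scores are affine in the errors and $u_d(\vartheta_0)$ has the law of $u_d$, which gives [C.3]. For the identity link, $u_d$ cancels and $w_1$ may be arbitrary.

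Here [R.2] holds under the following simple conditions:

* $g$ has $a+4$ derivatives of at most exponential growth;
* the covariates have a density, with respect to Lebesgue measure in $t$ and a finite measure in $x$, with $a$ bounded derivatives in $t$;
* the errors have bounded conditional moments of order $2\xi$.

**(b) Integrated Gaussian likelihood, identity link.** Now $\delta=(\beta,\sigma_u^2+\sigma_e^2)$, and both multiplier laws are arbitrary. Take the best linear predictor

$$\tilde u_d(\vartheta)=\frac{\sigma_u^2}{\sigma_e^2+n_d\sigma_u^2}\sum_{i\in d}(Y_i-c-T_i^\top\gamma-X_i^\top\beta).$$

Both scores are affine in the effects and errors, with equal conditional means. This gives [C.3], $J=\tilde J$ and $B=0$. Moreover, $\varepsilon_i(t)=(u_d+e_i-\tilde u_d)/p(t)$ has a nonzero coefficient on $e_i$, so [C.2] holds.

Suppose a positive fraction of clusters has $n_d\ge2$. Estimate $\sigma_u^2$ by the mean product of null residuals within clusters, and $\sigma_e^2$ by subtraction. Lemma 4 and Chebyshev's inequality then give [C.1].

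**(c) General likelihood and link, parametric resampling.** Suppose the $e_i/\sigma_e$ are i.i.d. with a known law, independent of the covariates and effects. Draw $w_2$ from that law and $w_1$ from $N(0,1)$. Then [C.3] is immediate. Condition [C.2] remains a hypothesis, but its bias bound is automatic if $nh^{2a+q}\to0$, because $B=O(h^a)$.

Alternatively, one may modify Procedure B by setting $\tilde l_i(m,\vartheta)=E_\vartheta[l_i(m,\delta)\mid T_i,X_i]$. The proofs never use the particular form of $\tilde l_i$. Condition [C.2] then follows from [R.3] as in (a), for the whole bandwidth range. With the integrated likelihood and [C.1], this gives a valid test for a general link that uses no unobserved effects.

### 4.2 Two counterexamples to the printed statement

LS allow any standardized subexponential multipliers and any consistent $\hat\theta$. Consider case (a) with normal errors, $\pi=1$, $c_0=\gamma_0=\beta_0=0$, and $T,X$ independent and uniform on $[-1,1]$.

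**The law of $w_1$ matters.** Let $g=\exp$ and let $w_1=\pm1$ with equal probabilities. Put $A=Ee^{2u_d}$. The expected criterion at $(m,\beta)$ and variance $\sigma^2$ is

$$-\tfrac12\log\sigma^2-\{\sigma_e^2+A\,E(1-e^{m+X\beta})^2\}/(2\sigma^2).$$

It is strictly concave in $e^m$, and [R.3] holds for either law of the effects. The other hypotheses of (9) hold as in (a). We have $\varepsilon_i(t)=e_ie^{u_d}/\{Ap(t)\}$, so $\Sigma$ is proportional to $1/A$. For $R_1$ this gives

$$b^*/b=e^{2\sigma_u^2}/\cosh(2\sigma_u)>1.$$

Since $b\asymp\kappa$ and $v\asymp v^*\asymp\sqrt\kappa$, (9) yields $d_K(F^*_{R_1^*},F_{R_1})\to1$ in probability.

**Consistency of $\hat\theta$ is not enough.** Let $g$ be the identity and let the multipliers be normal. Resample with the consistent estimate $r_n\hat\sigma_e$, where $r_n=1+\kappa^{-1/4}$. With probability tending to one, the regression fits are unconstrained and hence linear in $Y_i^*-u_d^*$.

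Then $R_1^*$ equals $r_n^2$ times the statistic generated from $(\tilde c,\tilde\gamma,\tilde\beta)/r_n$ and $\hat\sigma_e$. These parameters still satisfy (3), so the proof of (9) applies to that statistic. The bootstrap law is therefore shifted by $(r_n^2-1)b\asymp\kappa^{3/4}\gg v$, and again $d_K\to1$ in probability.

### 4.3 What is not covered

We do not claim that [C.2] is necessary in its exact form. We also do not treat unbounded cluster sizes, or the variants that LS call Procedures D, E and F. These are joint maximization over the effects, residual resampling and binomial resampling.

## 5 Technical Assumptions

Maximizers are assumed to exist and to be chosen measurably. Conditional expectations refer to fixed regular versions. The $C^a$ norm on $\mathcal T$ is the infimum of the norms of extensions to $\mathbb R^q$.

**[R.1]** The cluster sizes are bounded. The covariates have compact support, and $1/C\le p\le C$ on $\mathcal T$. The interval $\mathcal M$ and the convex set $\Theta$ are compact and contain $m_0(\mathcal T)$ and $\delta_0$ in their interiors. Variance parameters are bounded away from zero. The weight $\pi$ is bounded, nonnegative, and at least $1/C$ on some ball in $\mathcal T$.

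**[R.2]** Each of $l_i(m,\delta,\tau)$ and $\tilde l_i(m,\vartheta,\tau)$, with $\vartheta$ and $\tau$ in the ball around $\vartheta_0$, has these properties.

* It is a function of the cluster variables whose form depends only on $(n_d,j)$.
* It is $C^4$ in its parameters. It and these derivatives are bounded by a function $M_d\ge1$ of the cluster variables, with $E[M_d^\xi\mid\mathcal C]\le C$ for some $\xi\ge10$.
* For each derivative $\chi_i$ of order zero to three, $t\mapsto p(t)E[\chi_i\mid T_i=t]$ has bounded $C^a$ norm, uniformly in the parameters.

**[R.3]** For every $(t,\delta)$, the function $m\mapsto E[l_i(m,\delta)\mid T_i=t]$ has a unique maximizer $m_\delta(t)$, and $m_{\delta_0}=m_0$. The function $\delta\mapsto El_i(m_\delta(T_i),\delta)$ is maximized only at $\delta_0$. At $(m_0(T_i),\delta_0)$,

$$E[\partial_ml_i\mid\mathcal C]=0,\qquad E[-\partial_m^2l_i\mid T_i]\ge1/C,\qquad E[(\partial_ml_i)^2\mid T_i]\ge1/C.$$

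With $\lambda(T_i)=-E[\partial_m\partial_\delta l_i\mid T_i]/E[\partial_m^2l_i\mid T_i]$, the marginal information

$$I=-E[\partial_\delta\partial_\delta^\top l_i+\lambda(T_i)\,\partial_m\partial_\delta^\top l_i]$$

is positive definite.

**[R.4]** The kernel satisfies $|K_h(t,y)|\le C\kappa\,1\{|t-y|\le Ch\}$ and is Lipschitz in $t$ with constant $C\kappa/h$. It has order $a$ on all of $\mathcal T$, that is,

$$\sup_{t\in\mathcal T}\Big|\int_{\mathcal T}K_h(t,y)f(y)\,dy-f(t)\Big|\le Ch^a\|f\|_{C^a}.$$

The bandwidth exponent satisfies $1/(4a)<\alpha<(\xi-3)/\{4q(\xi+6)\}$.

Condition [R.2] corresponds to A.3, B.1 and B.3 of LS. Condition [R.3] corresponds to A.1, A.2 and B.2, with $(X,u)$ averaged out, and [R.4] corresponds to N.1 and N.2. Our list is not formally implied by theirs, for three main reasons.

First, bounded cluster sizes are our version of the regime $D\asymp n$ for which LS propose Procedure A.

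Second, our moment bounds concern an envelope and are conditional on the covariates. Our conditions also apply to the artificial and bootstrap criteria, for which LS state no separate smoothness or identification assumptions.

Third, [R.4] requires a boundary correction. LS need one implicitly when they use the rate $\sup_{\mathcal T}|\hat m-m_0|=o_p(n^{-1/4})$. An uncorrected local constant fit of a sloping line has boundary bias of order $h\gg n^{-1/4}$.
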